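# HOW MANY PROJECTIONS DOES AMBIENTGAN NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generative model can be trained from a few tomographic projections of each sample, but the training can be trusted only if those projections determine the distribution. We ask how many projections per sample this takes. For any finite-dimensional space of $d$-dimensional images, we show that $k\ge2$ random projections determine every light-tailed distribution if and only if their null space has dimension at most $(d-1)k$. We use this criterion to study ReLU generators with $r$ latent variables. For planar images, exactly $r+1$ projections are necessary and sufficient. For volumes, the number is $\sqrt{2r}-2(2r)^{1/4}+O(1)$, and we give a formula that is accurate to within two projections for every $r$. Reconstructing a single volume takes $\sqrt{2r}+O(1)$ projections even when it lies in a known subspace. The distribution is therefore determined before the individual samples are.

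## 1 INTRODUCTION

In tomography, each additional view of an object costs time and radiation. It is often easier to collect a few views of many objects than many views of each. AmbientGAN [Bora et al. (2018)] uses such data by training a generator until simulated measurements of its outputs are distributed like the real measurements. Its guarantee requires that only one image distribution be consistent with the measurements.

Bora et al. prove this uniqueness when each image is observed through a single inner product with a Gaussian vector. Their tomographic model, Pad-Rotate-Project-θ, comes with no such theorem. With two projections per image, their method learns digits but obtains only the rough shape of a face. This raises a question: how many projections per image are needed, as a function of the latent dimension of the generator?

**A null space criterion.** In $\mathbb R^d$, a choice of $k$ viewing directions has $(d-1)k$ degrees of freedom. We show that each of them compensates for exactly one unobserved dimension of the image space. This holds for every finite-dimensional space of images, with no genericity assumption.

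**Generators.** We find the smallest space that violates the criterion, which gives the exact answer for linear generators. We then treat ReLU generators of any width and depth. In the plane, nonlinearity raises the number of views from $\lceil r/2\rceil$ to $r+1$. In particular, two generators with two latent variables can produce nearly disjoint distributions that no discriminator can separate using two projections. In three dimensions, nonlinearity costs at most two extra views.

## 2 RELATED WORK

Generative models have been trained from projections by [Gadelha et al. (2016); Bora et al. (2018)]. For tomography of random objects, [Katsevich et al. (2015); Yun et al. (2025)] recover the mean and covariance, the latter from two views per object. Our target is the whole distribution. [Tachella et al. (2023)] identify low-dimensional signal sets from generic linear operators, a hypothesis that tomographic operators do not satisfy.

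For a single unknown in an $r$-dimensional model, [Gesmundo et al. (2025); Alberti et al. (2026)] prove uniqueness from $r+1$ or $2r+1$ structured scalar measurements. Our planar upper bound is in the same spirit. What is new there is that no fewer views suffice even for the distribution. For volumes, our count lies below the threshold for recovering a single unknown.

Sharp forms of the Cramér–Wold theorem relate uniqueness to the absence of a polynomial vanishing on all observed linear functionals [Bélisle et al. (1997); Cuesta-Albertos et al. (2007)]. [Botosaru & Powell (2026)] give the corresponding criterion for moments of a fixed order. We use this principle and determine when such a polynomial exists in tomography.

The closest algebraic result is [Carlini (2004), Theorem 2.13], which counts the forms in $d-1$ variables needed to sum to a generic complex form in $d$ variables. It is the complex version of our Lemma A.2 for the space of all forms of one degree. We need the statement for arbitrary spaces, and we prove it by a tangent space computation in the style of Terracini's lemma. We also borrow the use of generic initial ideals for hyperplane restrictions [Green (1998)] and the differentiation rule for box splines [de Boor et al. (1993)].

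## 3 NOTATION AND OUR APPROACH

Fix $d\ge2$ and put $m=d-1$. An *image* is an element of $\mathcal H=L^2(B)$, where $B$ is the unit ball of $\mathbb R^d$. Images are real-valued and are extended by zero outside $B$. A *flat* is a finite-dimensional affine subspace of $\mathcal H$. A finite measure $\mu$ is *light-tailed* if $\int e^{a\|x\|}d\mu(x)<\infty$ for some $a>0$.

A *ReLU generator with latent dimension $r\ge 1$* is a map
$$G(z)=\sum_{i=1}^n g_i(z)\,x_i,$$
where $g:\mathbb R^r\to\mathbb R^n$ is a ReLU network and $x_1,\dots,x_n$ are arbitrary images. The latent vector is uniform on $[0,1]^r$ or standard Gaussian. The output distribution is light-tailed and is concentrated on finitely many flats of dimension at most $r$.

Our approach has two steps. First, on a single flat, the measurements reveal the characteristic function on a union of subspaces, and we determine when this union has an interior point. Second, we enlarge each flat of a generator by all images that the views cannot separate from it. Membership in the enlarged flat is visible in the measurements, so the flats can be treated one at a time.

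## 4 MEASUREMENT MODEL

The *view* of $x$ in direction $\theta\in\mathbb S^{d-1}$ is
$$P_\theta x(u)=\int_{\mathbb R}x(u+t\theta)\,dt .$$
It is constant along $\theta$, so it is an $m$-dimensional picture. We regard it as an element of $L^2(2B)$. Then $P_\theta x$ is jointly continuous in $(\theta,x)$.

A *$k$-view measurement* is the pair $(\boldsymbol\theta,P_{\boldsymbol\theta}x)$, where $\boldsymbol\theta=(\theta_1,\dots,\theta_k)$ consists of independent uniform directions and $P_{\boldsymbol\theta}=(P_{\theta_1},\dots,P_{\theta_k})$. The directions are independent of $x$. For $d=2$, this is Pad-Rotate-Project-θ with $k$ angles and a detector of unlimited resolution.

We say that $k$ views *identify* $\mu$ if no other Borel probability measure on $\mathcal H$ has the same measurement distribution. The competing measure is unrestricted. In particular, the flats that carry $\mu$ need not be known.

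For a finite-dimensional subspace $L\subset\mathcal H$, the rank and nullity of $P_{\boldsymbol\theta}|_L$ are almost surely constant (Lemma A.1). We denote them by $\operatorname{rank}_k(L)$ and $\operatorname{null}_k(L)$.

## 5 THEORETICAL RESULTS

We begin with the criterion. All proofs are in Appendix A.

**Theorem 5.1.** *Let $(d,k)\ne(2,1)$, and let $L\subset\mathcal H$ be a finite-dimensional subspace. Then $k$ views identify every light-tailed distribution on $L$ if and only if*
$$\operatorname{null}_k(L)\le(d-1)k .$$

The same holds for translates of $L$. As an example, consider the polynomial, or Zernike, model of an image of limited resolution.

**Corollary 5.2.** *Let $L$ be the space of polynomials of degree at most $D$ on $B$, and let $2\le k\le D$. Then $k$ views identify every light-tailed distribution on $L$ if and only if $\binom{D-k+d}{d}\le(d-1)k$. For $d=3$, this inequality also implies that any two distinct distributions on $L$ have distinct measurement distributions, whatever their tails.*

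For generators, the answer is governed by a combinatorial quantity. Let $\Delta_k=\{\alpha\in\mathbb Z_{\ge0}^d:\sum_i\alpha_i=k\}$, and define
$$N_d(k)=\min\big\{|A+\Delta_k| : A\subset\mathbb Z^d,\ |A|=mk+1\big\}.$$

**Theorem 5.3.** *Let $(d,k)\neq(2,1)$. Then $k$ views identify every light-tailed distribution on every flat of dimension at most $r$ if and only if $r<N_d(k)$.*

The next theorem shows that passing from one flat to many moves this threshold by at most $mk+1$.

**Theorem 5.4.**

*(a) If $r<N_d(k)-mk-1$, then $k$ views identify every light-tailed distribution concentrated on countably many flats of dimension at most $r$.*

*(b) Suppose that $r\ge N_d(k)-1$, or that $d=2$ and $r\ge k$. For every $\epsilon\in(0,1)$, there are two ReLU generators with uniform latent vector in $[0,1]^r$ whose output distributions are at total variation distance $1-\epsilon$, but whose views have the same joint distribution for every choice of $k$ directions.*

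Part (a) also covers images that are $r$-sparse in an unknown countable dictionary. In part (b), the two generators have the same AmbientGAN objective against every discriminator. This remains true if the views are binned, noise is added, or the angles are discarded.

Let $K_{\rm lin}(r)$ be the least number of views that identifies every light-tailed distribution on a flat of dimension at most $r$. Let $K_{\rm ReLU}(r)$ be the least number that identifies the output distribution of every ReLU generator with latent dimension $r$.

**Theorem 5.5.**

*(a) For $d=2$, we have $K_{\rm ReLU}(r)=r+1$. If $r\ge3$, then $K_{\rm lin}(r)=\lceil r/2\rceil$.*

*(b) For $d=3$, let $j=j(k)$ be the least nonnegative integer with $\binom{j+2}2\ge2k+1$. Then*
$$N_3(k)=2k+1+\tfrac12k(k+2j+3),$$
*and*
$$K_{\rm lin}(r)=\min\{k:N_3(k)>r\},\qquad K_{\rm lin}(r)\le K_{\rm ReLU}(r)\le K_{\rm lin}(r)+2 .$$

*(c) For fixed $d\ge3$, put $\rho=(m!\,r)^{1/m}$. Both $K_{\rm lin}(r)$ and $K_{\rm ReLU}(r)$ equal*
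$$\rho-(m\cdot m!\,\rho)^{1/m}+O(1).$$
*For $d=3$, this is $\sqrt{2r}-2(2r)^{1/4}+O(1)$.*

## 6 BASELINES

The stronger baseline of Bora et al. reconstructs each sample and trains on the reconstructions. We compare with an idealized version that is given a subspace containing the data.

**Proposition 6.1.** *The operator $P_{\boldsymbol\theta}$ is almost surely injective on each fixed $r$-dimensional subspace of $\mathcal H$ if and only if $r<\binom{k+m}{m}$.*

This baseline therefore needs $\rho+O(1)$ views. For $d\ge3$, matching measurement distributions saves an unbounded number of views, even without knowledge of the support.

## 7 QUANTITATIVE RESULTS

Table 1 evaluates our formulas. The latent dimensions 100 and 128 are those used by Bora et al.

| $r$ | $d=2$, linear | $d=2$, ReLU | $d=3$, linear | $d=3$, ReLU | $d=3$, baseline |
|---|---|---|---|---|---|
| 10 | 5 | 11 | 2 | 2 or 3 | 4 |
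| 100 | 50 | 101 | 8 | 9 or 10 | 13 |
| 128 | 64 | 129 | 10 | 10 or 11 | 15 |
| 1000 | 500 | 1001 | 33 | 33 or 34 | 44 |

Table 1: Views needed per sample in the worst case.

For planar polynomial images of degree 63, Corollary 5.2 gives 55 views, compared with 64 for reconstruction. These are worst-case counts, and a particular dataset may need far fewer views. They show that the guarantee for Gaussian projections has no counterpart for a fixed number of tomographic ones.

## 8 CONCLUSION

We have determined the number of views needed to identify a ReLU generator's distribution: exactly in the plane, to within two for volumes, and to within a constant in each higher dimension. Our results concern exact measurement distributions and ideal detectors. They do not give sample complexity bounds or convergence of training. The remaining gap for volumes and the threshold for smooth activation functions are left open.

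## APPENDIX A

### A.1 Preliminaries

We use two elementary facts throughout.

1. A matrix whose entries are polynomials on a product of spheres $\mathbb S^{d-1}$ and Euclidean spaces attains its maximum rank on an open set of full measure.
2. Two finite measures have the same measurement distribution if and only if their images under $P_{\boldsymbol\theta}$ agree for almost every $\boldsymbol\theta$. By continuity, they then agree for every $\boldsymbol\theta$.

For $w\in\mathbb R^d$, put $\hat x(w)=\int x(u)e^{w\cdot u}du$. This function is real analytic and determines $x$. Its restriction to $\theta^\perp$ is the same transform of $P_\theta x|_{\theta^\perp}$. Hence $P_\theta x=0$ if and only if $\hat x$ vanishes on $\theta^\perp$. We write $\Pi_\theta v=v-(v\cdot\theta)\theta$.

**Lemma A.1.** *For each finite-dimensional $L\subset\mathcal H$, there is an injective linear map $x\mapsto p_x$ from $L$ to $\mathbb R[w_1,\dots,w_d]$ such that, for every $\theta$, we have $P_\theta x=0$ if and only if $\theta\cdot w$ divides $p_x$. Consequently, $P_{\boldsymbol\theta}|_L$ has its maximum rank on an open set of full measure.*

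*Proof.* Let $p_x^T$ be the Taylor polynomial of $\hat x$ of order $T$ at the origin. The sets
$$\{(x,\theta)\in L\times\mathbb S^{d-1}:p_x^T\circ\Pi_\theta=0\}$$
are algebraic and decrease with $T$. By the Hilbert basis theorem, they are eventually equal to their intersection, which is $\{(x,\theta):P_\theta x=0\}$. Take $p_x=p_x^T$ with $T$ this large, and also large enough that $x\mapsto p_x^T$ is injective. Then $P_{\boldsymbol\theta}|_L$ has the same kernel as $x\mapsto(p_x\circ\Pi_{\theta_i})_{i\le k}$, whose matrix is polynomial in $\boldsymbol\theta$. □

From now on we identify $L$ with such a space of polynomials when convenient. Let $V_{\boldsymbol\theta}\subset L^*$ be the space of linear functionals that factor through $P_{\boldsymbol\theta}$, and put $U=\bigcup_{\boldsymbol\theta}V_{\boldsymbol\theta}$.

### A.2 Proof of Theorem 5.1

**Lemma A.2.** *If $\operatorname{null}_k(L)\le mk$, then $U$ has nonempty interior in $L^*$. Otherwise, a nonzero homogeneous polynomial vanishes on $U$.*

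*Proof.* Let $n=\dim L$. For $\tau=(\theta,v,c)\in\mathbb S^{d-1}\times(\mathbb R^d)^n\times\mathbb R^n$, define $\psi(\tau)\in L^*$ by
$$\psi(\tau)(p)=\sum_{s=1}^nc_s\,p(u_s),\qquad u_s=\Pi_\theta v_s .$$
The space $V_\theta$ of a single view is spanned by evaluations at points of $\theta^\perp$, and $V_{\boldsymbol\theta}=\sum_iV_{\theta_i}$. Hence $U$ is the image of the polynomial map $\Psi(\tau_1,\dots,\tau_k)=\sum_i\psi(\tau_i)$.

Suppose that $\operatorname{null}_k(L)>mk$. The pairs $(\boldsymbol\theta,\xi)$ with $P_{\boldsymbol\theta}|_L$ of maximum rank and $\xi\in V_{\boldsymbol\theta}$ form a semialgebraic set of dimension $mk+n-\operatorname{null}_k(L)<n$. A nonzero polynomial therefore vanishes on its projection to $L^*$. By continuity of $\Psi$, this polynomial vanishes on $U$. Since $U$ is a cone, so does each of its homogeneous components.

For the other direction, let $C_\tau\subset L$ be the annihilator of the image of the differential $d\psi_\tau$. We claim that for each subspace $E\subset L$ and almost every $\tau$,
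$$\dim(E\cap C_\tau)\le\max\{0,\ \dim(E\cap\ker P_\theta)-m\}.\tag{1}$$

*Step 1: normal derivatives.* For $e\ge1$, put
$$E_e=\{p\in E:(\theta\cdot w)^e\text{ divides }p\},\qquad \Gamma_e=\big\{\big(p/(\theta\cdot w)^e\big)\big|_{\theta^\perp}:p\in E_e\big\}.$$
The space $E_e$ is isomorphic to the kernel of $(p,h)\mapsto p-(\theta\cdot w)^eh$, where $p\in E$ and $\deg h\le T$. For almost every $\theta$, all these maps have locally constant rank. Fix such a $\theta$.

Let $e\ge2$ and $p=(\theta\cdot w)^eh\in E_e$. Take a smooth curve $\theta_\varepsilon$ on the sphere through $\theta$ with velocity $\eta\in\theta^\perp$. By constancy of rank, $p$ extends to a smooth curve $(\theta_\varepsilon\cdot w)^eh_\varepsilon$ in $E$. Its derivative
$$e\,(\eta\cdot w)(\theta\cdot w)^{e-1}h+(\theta\cdot w)^e\dot h$$
also lies in $E$. Thus $(\eta\cdot w)\Gamma_e\subset\Gamma_{e-1}$ for every $\eta\in\theta^\perp$.

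If $E_2\ne0$, then $\Gamma_e\neq0$ for some $e\ge2$. The inclusion gives $\Gamma_2\ne0$ and then $\dim\Gamma_1\ge m$. If $E_2=0$, then $\dim\Gamma_1=\dim E_1$. In both cases,
$$\dim\Gamma_1\ge t:=\min\{m,\dim E_1\}.$$

*Step 2: one view.* Let $p\in E\cap C_\tau$. Differentiating $\psi$ in $c$ gives $p(u_s)=0$ for all $s$. For almost every $v$, these evaluations span $V_\theta$, so $p=(\theta\cdot w)g\in E_1$. On $\theta^\perp$ we then have $\nabla p=g\,\theta$. The derivative of $\Pi_\theta v_s$ in a direction $\eta\in\theta^\perp$ is $-(v_s\cdot\eta)\theta-(v_s\cdot\theta)\eta$. Differentiating $\psi$ in $\theta$ therefore gives
$$\sum_{s=1}^nc_s\,g(u_s)\,u_s=0 .\tag{2}$$
By Step 1, we can choose linearly independent $u_1,\dots,u_t\in\theta^\perp$ whose evaluations are linearly independent on $\Gamma_1$, since each requirement holds almost everywhere. With $c_1=\dots=c_t=1$ and all other $c_s=0$, the linear system (2) has rank $t$ on $E_1$. It therefore has rank at least $t$ for almost every $(v,c)$. This proves (1).

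*Step 3: all views.* Let $a_i$ be the almost sure dimension of
$$L\cap C_{\tau_1}\cap\dots\cap C_{\tau_i}\cap\ker P_{\theta_{i+1}}\cap\dots\cap\ker P_{\theta_k}.$$
Fix all parameters except $\tau_i$, and let $E\subset L$ be the subspace cut out by the other $k-1$ conditions. Then (1) and Fubini's theorem give $a_i\le\max\{0,a_{i-1}-m\}$. If $a_0=\operatorname{null}_k(L)\le mk$, it follows that $a_k=0$. This says that $d\Psi$ is surjective almost everywhere, so $U$ has nonempty interior. □

**Lemma A.3.** *Suppose that $\operatorname{null}_k(L)\le mk$. Let $\mu,\nu$ be finite measures on a translate of $L$ with the same measurement distribution, and let $\mu$ be light-tailed. Then $\mu=\nu$.*

*Proof.* Translate both measures to $L$. Every $\xi\in U$ has the same distribution under $\mu$ and $\nu$. By Lemma A.2, $U$ contains a basis of $L^*$, so $\nu$ is also light-tailed. Both characteristic functions are then real analytic on $L^*$, and they agree on an open set. □

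The next lemma turns a polynomial vanishing on $U$ into a pair of generators.

**Lemma A.4.** *Let $1\le r<t$, and let $v_1,\dots,v_t\in L$ be such that any $r$ of them are linearly independent. Suppose that*
$$Q(\xi)=\sum_{S\subset\{1,\dots,t\},\ |S|=t-r}c_S\prod_{i\in S}\xi(v_i)\tag{3}$$
*is a nonzero polynomial that vanishes on $U$. Then there are two generators with latent dimension $r$ and values in $L$ that satisfy the conclusion of Theorem 5.4(b). If $\operatorname{null}_k(L)>mk$, such $v_i$ and $Q$ exist with $r=\dim L-1$.*

*Proof.* Let $\lambda_i$ be the uniform distribution on the segment $[0,v_i]$. For each $S$, let $\sigma_S$ be the convolution of the measures $\delta_{v_i}-\delta_0$ for $i\in S$ and $\lambda_i$ for $i\notin S$. Put $\sigma=\sum_Sc_S\sigma_S$. With $\mathcal F$ denoting the characteristic function, we have $\mathcal F(\delta_{v_i}-\delta_0)(\xi)=\mathrm i\,\xi(v_i)\,\mathcal F\lambda_i(\xi)$. Hence
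$$\mathcal F\sigma(\xi)=\mathrm i^{\,t-r}\,Q(\xi)\prod_{i=1}^t\mathcal F\lambda_i(\xi).$$
So $\sigma\ne0$, its total mass is zero, and its image under every $P_{\boldsymbol\theta}$ is zero.

The measure $\sigma$ is a finite signed combination of uniform distributions on $r$-dimensional parallelepipeds. Group these by affine hull, and triangulate a common refinement within each hull. After rescaling,
$$\sigma=\sum_{j=1}^Ja_j\omega_j,\qquad\sum_ja_j^+=\sum_ja_j^-=1,$$
where the $\omega_j$ are mutually singular uniform distributions on $r$-simplices, and $a_j^\pm$ are the positive and negative parts of $a_j$. Each $\omega_j$ is the image of the uniform distribution on $[0,1]^r$ under a continuous piecewise affine map $H_j$: sort the coordinates and apply an affine map.

Define $H$ on $[0,2J-1]\times[0,1]^{r-1}$ by placing a shifted copy of $H_j$ on the slab $2j-2\le z_1\le 2j-1$. Extend it continuously and piecewise affinely to the slabs in between. Let $\phi_\pm:[0,1]\to[0,2J-1]$ be the increasing bijection whose inverse is affine on each unit interval, with slope
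$$(1-\epsilon)a_j^\pm+\frac{\epsilon}{2J-1}\quad\text{on }[2j-2,2j-1],$$
and slope $\epsilon/(2J-1)$ on the others. Put
$$G_\pm(z)=H(\phi_\pm(z_1),z_2,\dots,z_r).$$
The two output distributions differ by exactly $(1-\epsilon)\sigma$. After clipping the input to the cube, $G_\pm$ are continuous piecewise affine maps on $\mathbb R^r$ with finitely many pieces. Every such map is computed by a ReLU network [Arora et al. (2018), Theorem 2.1].

For the last assertion, let $n=\dim L\ge2$, and let $Q$ be the form from Lemma A.2, of degree $e\ge1$. Choose $t=e+n-1$ vectors in $L$, any $n$ of which are independent. For $|S|=e$, let $\xi_S\ne0$ annihilate the $n-1$ vectors $v_i$ with $i\notin S$. For $|S'|=e$, the product $\prod_{i\in S'}\xi_S(v_i)$ is nonzero exactly when $S'=S$. The $\binom{e+n-1}{e}$ products in (3) are therefore independent, and so they form a basis of the forms of degree $e$. Thus $Q$ has the form (3) with $r=n-1$. □

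*Proof of Theorem 5.1.* Necessity follows from Lemma A.4. For sufficiency, let $\mu$ be light-tailed on $L$, and let $\nu$ have the same measurement distribution. By Lemma A.3, it suffices to show that $\nu(L)=1$.

Since $(d,k)\ne(2,1)$, any two points $w,w'$ lie in a union of $k$ hyperplanes through the origin. Hence $\hat x(w)\hat x(w')$ has the same finite expectation under $\mu$ and $\nu$. It follows that any finite combination of evaluations of $\hat x$ that vanishes on $L$ has second moment zero under $\nu$.

Choose $\dim L$ points whose evaluations form a basis of $L^*$. For $x\in\mathcal H$, let $Ix$ be the element of $L$ whose transform agrees with $\hat x$ at these points. For each $w$, the functional $\hat x(w)-\widehat{Ix}(w)$ is a combination of the kind above. So $\nu$-almost surely it vanishes at all rational $w$, and then $x=Ix\in L$. □

### A.3 Proof of Corollary 5.2

For $x\in L$ and $u\in\theta^\perp\cap B$, direct integration gives $P_\theta x(u)=\sqrt{1-|u|^2}\,h(u)$ for a polynomial $h$ of degree at most $D$. Hence $P_\theta x=0$ if and only if the moments of this view up to order $D$ vanish. So we may take $T=D$ in Lemma A.1, and $x\mapsto p_x$ is a bijection onto the space $\mathcal P_D$ of polynomials of degree at most $D$. For pairwise nonparallel directions, the kernel is $\prod_i(\theta_i\cdot w)\,\mathcal P_{D-k}$, which has dimension $\binom{D-k+d}{d}$. Theorem 5.1 gives the first assertion.

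For $d=3$, we use the Maxwell–Sylvester theorem [Arnold (1996); Katz & Weeks (2004)]: every nonzero real harmonic form of degree $k$ in three variables is congruent modulo $|w|^2$ to exactly one polynomial that is a product of $k$ real linear forms.

Let $\mathcal C$ be the compact set of such products of unit norm. None is divisible by $|w|^2$. The harmonic forms of degree $k$ have dimension $2k+1$, so taking the normalized harmonic part is an odd continuous bijection $\mathcal C\to\mathbb S^{2k}$, and hence a homeomorphism.

Fix $\xi\in L^*$. The map $\pi\mapsto(h\mapsto\xi(\pi h))$ from $\mathcal C$ to $\mathcal P_{D-k}^*$ is odd and continuous, and its target has dimension at most $2k$. By the Borsuk–Ulam theorem, $\xi$ annihilates $\pi\mathcal P_{D-k}$ for some $\pi\in\mathcal C$. The annihilator of this space depends continuously on $\pi$. Perturbing the factors of $\pi$ to be nonparallel shows that $\xi\in\overline U$. Thus $U$ is dense, and characteristic functions that agree on $U$ agree everywhere. □

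### A.4 Proof of Theorem 5.3 and Proposition 6.1

For $q\ge1$, let $M(q)=\min\{|A+\Delta_k|:A\subset\mathbb Z^d,\ |A|=q\}$.

**Lemma A.5.** *The least dimension of a subspace $L\subset\mathcal H$ with $\operatorname{null}_k(L)\ge q$ is $M(q)$.*

*Proof.* Fix a nonzero smooth function $\varphi\ge0$ supported in the interior of $B$. The image $p(-\partial)\varphi$ has transform $p\hat\varphi$, and $\hat\varphi>0$. Its view in direction $\theta$ therefore vanishes exactly when $\theta\cdot w$ divides $p$. Translate a minimizing set $A$ into $\mathbb Z_{\ge0}^d$, and let $p$ range over the span of the monomials with exponents in $A+\Delta_k$. This gives a space of dimension $M(q)$. The kernel of $P_{\boldsymbol\theta}$ on it contains the $q$ independent elements $w^a\prod_i(\theta_i\cdot w)$, $a\in A$.

Conversely, suppose that $\operatorname{null}_k(L)\ge q$, and identify $L$ with a space of polynomials. Let $W=\bigoplus_tW_t$ be the span of the lowest-degree homogeneous parts of its nonzero elements. Then $\dim W=\dim L$.

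For pairwise nonparallel $\theta_i$, applying the same operation to $L\cap\ker P_{\boldsymbol\theta}$ gives a subspace of $W$ of dimension at least $q$ whose elements are divisible by $\prod_i(\theta_i\cdot w)$. Let all the $\theta_i$ tend to one direction $\theta$. By compactness of the Grassmannian, a subsequence of $q$-dimensional such subspaces converges. Divisibility passes to the limit, because multiplication by $(\theta\cdot w)^k$ is injective and so the quotients stay bounded. Thus
$$\sum_t\dim\{p\in W_t:(\theta\cdot w)^k\text{ divides }p\}\ge q\qquad\text{for every }\theta.\tag{4}$$

We now use Galligo's theorem in characteristic zero [Eisenbud (1995), Theorems 15.20 and 15.23]. Fix a monomial order with $w_1>\dots>w_d$. The theorem says that, after a generic linear change of variables, the initial monomials of a homogeneous ideal are closed under replacing a factor $w_b$ by $w_a$ with $a<b$. Apply it simultaneously to the finitely many ideals generated by the individual $W_t$, and take the degree $t$ part of each. The set $\Sigma$ of initial monomials of the spaces $W_t$ then has this closure property, and $|\Sigma|=\dim L$.

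Property (4) is unaffected by the change of variables. Hence $\Sigma$ contains $w_d^kw^a$ for all $a$ in some set $A$ of size $q$. By the closure property, it contains every monomial with exponent in $A+\Delta_k$. So $\dim L\ge M(q)$. □

Theorem 5.3 follows from Theorem 5.1 and the case $q=mk+1$. Proposition 6.1 is the case $q=1$, since $M(1)=|\Delta_k|=\binom{k+m}m$. □

### A.5 Proof of Theorem 5.4

*Part (a).* Let $\mu$ be the given distribution, and let $\nu$ have the same measurement distribution. Let $F=a+E_0$ be one of the flats, and define
$$\bar E=\{x\in\mathcal H:\operatorname{rank}_k(E_0+\mathbb Rx)=\operatorname{rank}_k(E_0)\},\qquad\bar F=a+\bar E .$$
For fixed $x$, the event $P_{\boldsymbol\theta}x\in P_{\boldsymbol\theta}E_0$ has probability one if $x\in\bar E$ and probability zero otherwise. Hence $\bar E$ is a linear space, and every finite-dimensional subspace $E\subset\bar E$ has $\operatorname{rank}_k(E)\le r$.

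We claim that every such $E$ has $\operatorname{null}_k(E)\le mk$. Passing to a subspace of codimension one lowers the nullity by zero or one. If the claim failed, some $E'\subset E$ would therefore have nullity exactly $mk+1$. Then
$$\dim E'\le r+mk+1<N_d(k),$$
contrary to Lemma A.5. It follows that $\dim\bar E\le r+mk$ and $\operatorname{null}_k(\bar E)\le mk$.

The set of measurements $\{(\boldsymbol\theta,y):y\in P_{\boldsymbol\theta}F\}$ is $\sigma$-compact, and hence Borel. For each image $x$, its measurement almost surely lies in this set if $x\in\bar F$, and almost surely lies outside it otherwise. By Fubini's theorem, the restriction of the common measurement distribution to this set is the measurement distribution of $\mu|_{\bar F}$, and also that of $\nu|_{\bar F}$. Lemma A.3 gives $\mu|_{\bar F}=\nu|_{\bar F}$.

The countably many flats $\bar F$ carry all the mass of $\mu$. Since $\nu$ agrees with $\mu$ on their union and is a probability measure, $\nu=\mu$.

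*Part (b).* A generator can ignore latent coordinates, so it suffices to treat the smallest $r$ in each case. For $r=N_d(k)-1$, apply Lemma A.4 to the minimal space of Lemma A.5 with $q=mk+1$.

Now let $d=2$ and $r=k$. Let $L$ consist of the images $p(-\partial)\varphi$, where $p$ is a binary form of degree $2k$, and identify each image with its $p$. For $\xi\in L^*$, consider the bilinear form $(g,h)\mapsto\xi(gh)$ on binary forms of degree $k$. Let $Q(\xi)$ be its determinant in the monomial basis. If $\xi\in V_{\boldsymbol\theta}$, then $\prod_i(\theta_i\cdot w)$ lies in the kernel of this bilinear form. Hence $Q$ vanishes on $U$.

Let $v_1,\dots,v_{2k+1}$ be the Lagrange basis of $L$ at the points $(1,i)$, $1\le i\le2k+1$. Then
$$\xi(gh)=\sum_{i=1}^{2k+1}\xi(v_i)\,g(1,i)\,h(1,i).$$
The Cauchy–Binet and Vandermonde formulas give
$$Q(\xi)=\sum_{|S|=k+1}\ \prod_{\substack{i,i'\in S\\ i<i'}}(i'-i)^2\ \prod_{i\in S}\xi(v_i).$$
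This is a nonzero polynomial of the form (3) with $t=2k+1$ and $r=k$, so Lemma A.4 applies. □

In both constructions the images are smooth and uniformly bounded. After scaling and adding a constant on $B$, they take values in $[0,1]$.

### A.6 Proof of Theorem 5.5

Split a finite set $A\subset\mathbb Z^d$ according to the sum of the coordinates. The parts have disjoint sums with $\Delta_k$. We can therefore translate them, far apart from one another, into a single $\Delta_t$ without changing $|A+\Delta_k|$.

Macaulay's theorem [Macaulay (1927)] states that, among sets of $q$ monomials of degree $t$, the first $q$ in lexicographic order have the fewest monomial multiples of degree $t+k$. Increasing $t$ only multiplies this initial segment by a power of $w_1$. So $M(q)$ is the number of multiples of this segment.

*Part (a).* For $d=2$, we get $M(q)=q+k$, so $N_2(k)=2k+1$. By Theorem 5.4, $k$ views identify every ReLU generator's distribution exactly when $r<k$. For $k\ge2$, Theorem 5.3 gives the linear threshold $r\le2k$. For $r\ge3$, one view does not suffice, since the example in Section A.5 with $k=1$ lies in a three-dimensional space.

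*Part (b).* Let $q=2k+1$ and $s=q-\binom{j+1}2\ge1$. Up to a power of $w_1$, the initial segment consists of all monomials of degree $j$ divisible by $w_1$, together with the first $s$ monomials of degree $j$ in $w_2,w_3$. Its multiples of degree $j+k$ are all monomials divisible by $w_1$ and $s+k$ others. Hence
$$N_3(k)=\binom{k+j+1}{2}+s+k=2k+1+R(k),\qquad R(k)=\tfrac12k(k+2j+3).$$
Theorem 5.3 gives the formula for $K_{\rm lin}$, and Theorem 5.4(b) gives $K_{\rm ReLU}\ge K_{\rm lin}$. Since $j(k)$ is nondecreasing,
$$R(k+2)\ge R(k)+2k+2j+5>N_3(k).$$
So $r<N_3(k)$ implies $r<R(k+2)$, and Theorem 5.4(a) applies with $k+2$ views.

*Part (c).* Put $b(t)=\binom{t+m}m$. The initial segment of size $b(t)$ is a translate of $\Delta_t$, so $M(b(t))=b(t+k)$. Let $j=j(k)$ be least with $b(j)\ge mk+1$. Then $j(k)=(m\cdot m!\,k)^{1/m}+O(1)$. Since $M$ is nondecreasing,
$$b(k+j-1)\le N_d(k)\le b(k+j).$$
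For $m\ge2$, we have $b(t)-b(t-1)\ge t+1$. Once $j\ge m$, summing $m$ such differences gives
$$N_d(k)-mk-1\ge b(k+j-m-1).$$
For both classes, therefore, $k$ views suffice when $r<b(k+j-m-1)$ and fail when $r\ge b(k+j)$. Since $(m!\,b(t))^{1/m}=t+O(1)$, either threshold $K$ satisfies
$$K+(m\cdot m!\,K)^{1/m}=\rho+O(1).$$
Thus $K=\rho-O(\rho^{1/m})$, and $K^{1/m}=\rho^{1/m}+O(\rho^{2/m-1})=\rho^{1/m}+O(1)$. Substituting this into the last display proves the claim. □
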